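\documentclass[11pt,fleqn]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\AAA}{\ensuremath{\mathcal{A}}}
\newcommand{\II}{\ensuremath{\mathcal{I}}}
\newcommand{\BB}{\ensuremath{\mathcal{B}}}
\newcommand{\MP}{\ensuremath{\mathsf{MP}}}
\newcommand{\WO}{\ensuremath{\mathsf{WO}}}
\newcommand{\DWO}{\ensuremath{2\text{-}\mathsf{WO}}}
\newcommand{\DEQ}{\ensuremath{2\text{-}\mathsf{EQ}}}
\newcommand{\PAT}{\ensuremath{\mathsf{Pattern}}}
\DeclareMathOperator{\val}{val}

\title{$\MP(\II,H)$ is Polynomial-Time Solvable or NP-Hard\\ for Ballot Formats $\II$ and Finite Complete or Transitive $H$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
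The median procedure turns $n$ binary relations from an input class into one relation from an output class with as few disagreements as possible. Chen recently solved it in polynomial time when the inputs are complete and the output is a dichotomous weak order. We determine its complexity when both classes vary. The input class may be any \emph{ballot format}, that is, any hereditary class of complete relations with the joint embedding property. The output is obtained by mapping the alternatives into any fixed finite reflexive relation that is complete or transitive. We give each side an explicit level between $0$ and $4$. The problem is polynomial-time solvable if the two levels sum to at most $4$, and NP-hard otherwise.
\end{abstract}

\section{Introduction}

A \emph{profile} is a list $(R_1,\dots,R_n)$ of binary relations, called \emph{ballots}, on a set $\AAA$ of $m$ alternatives. The median procedure (\MP)~\cite{BM} asks for a relation $O$ from a prescribed class that minimizes the number of disagreements
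\begin{align*}
\textstyle\sum_{i=1}^n |R_i\,\triangle\, O|.
\end{align*}
All relations in this paper are reflexive. We write $a\succ b$ if a relation contains $(a,b)$ but not $(b,a)$. We call $a$ and $b$ \emph{tied}, written $a\sim b$, if it contains both pairs, and \emph{incomparable} if it contains neither. A relation without incomparable pairs is \emph{complete}. For example, the complete relations $a\succ b\succ c$ and $b\succ a\sim c$ (both transitive) disagree on $(a,b)$, $(b,a)$, and $(c,a)$.

Which pairs of an input class and an output class make this problem tractable? Let $t$-\WO\ be the class of weak orders with at most $t$ indifference classes. We call the members of \DWO\ \emph{dichotomous}. Let \DEQ\ be the class of equivalence relations with at most two classes. Earlier work answers the question for particular pairs:
\begin{itemize}
\item Aggregating linear orders into a linear order is NP-hard~\cite{BTT}, even for three voters~\cite{Madarasi,Peters}. Wakabayashi~\cite{Wakabayashi} and Hudry~\cite{Hudry} prove hardness for many further output classes.
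\item Zwicker~\cite{Zwicker} varies both sides for a related rule from $j$-\WO\ to $k$-\WO, and shows that hardness begins at $j=k=3$. His rule omits the tie term in~\eqref{eq:val} below, so it agrees with \MP\ on linear ballots but not in general.
\item Chen, Hermelin, and Sorge~\cite{CHS} show that aggregating \DEQ\ into \DEQ\ is NP-hard.
\item Chen~\cite{Chen} aggregates complete relations into \DWO\ with one minimum cut.\footnote{The result is stated there for reflexive relations, with an objective that counts only strict preferences and ties. This is the number of disagreements when the ballots are complete. Theorem~\ref{thm:eq} below treats incomparable pairs.}
\end{itemize}
In this paper, we give a classification in which both classes vary.

\paragraph{Input classes.}
A class $\II$ of relations is \emph{hereditary} if it is closed under renaming and deleting alternatives. It has the \emph{joint embedding property} if any two members are isomorphic to restrictions of a common member. A \emph{ballot format} is a hereditary class of complete relations with this property. To \emph{clone} an alternative is to replace it by pairwise tied copies that relate to all other alternatives as it did. The \emph{level} $\ell(\II)$ of a hereditary class of complete relations is given by the first rule that applies:
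\begin{itemize}
\item $\ell(\II)=4$ if $\II$ contains all linear orders. Examples are linear orders, weak orders, and tournaments.
\item $\ell(\II)=0$ if $\II$ misses some dichotomous relation. An example is the class of ballots that rank at most $t$ alternatives above all others, for fixed $t$.
\item $\ell(\II)=1$ if, up to isomorphism, only finitely many members are not dichotomous. An example is \DWO, the class of approval ballots.
\item $\ell(\II)=3$ if there is a non-dichotomous relation on three alternatives $t,u,v$ that stays in $\II$ however often $u$ and $v$ are cloned. Examples are $k$-\WO, and the semiorders or interval orders whose chains have at most $k$ elements, for fixed $k\ge3$.
\item $\ell(\II)=2$ otherwise. An example is the class of approval ballots in which the voter may break one tie between two approved alternatives.
\end{itemize}

\paragraph{Output classes.}
Let $H$ be a fixed relation on a set $V$ of $h$ \emph{labels}. A \emph{labeling} $x\colon\AAA\to V$, which need not use every label, defines the relation $\{(a,b):(x_a,x_b)\in H\}$. The problem $\MP(\II,H)$ asks for such a relation with the fewest disagreements, given ballots that are promised to lie in $\II$. We call $H$ a \emph{scale} if tied labels are always incomparable with the same labels. Every complete, every transitive, and every antisymmetric $H$ is a scale.

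The \emph{sign matrix} $\sigma_R$ of a relation $R$ has entry $1$ at $(a,b)$ if $a\succ b$, entry $-1$ if $b\succ a$, and entry $0$ otherwise. We write $\sigma=\sigma_H$. A matrix is \emph{additive} if its entries have the form $\alpha_i+\beta_j$. The \emph{level} $\ell(H)$ of a scale is given by the first rule that applies:
\begin{itemize}
\item $\ell(H)=0$ if $\sigma$ is the sign matrix of a dichotomous relation. This covers the outputs \DWO\ and \DEQ.
\item $\ell(H)=1$ if any two tied labels relate in the same way to all labels. This covers $k$-\WO\ for $k\ge 3$, and all remaining preorders and tournaments.
\item $\ell(H)=2$ if $\sim$ is transitive and $\sigma$ is additive on $K\times K'$ for all tie classes $K,K'$. An example is $i\succ k$, $k\succ j$, $i\sim j$.
\item $\ell(H)=3$ if $\sim$ is transitive. An example is a directed $4$-cycle whose opposite labels are tied.
\item $\ell(H)=4$ otherwise. An example is the semiorder $i\succ k$, $i\sim j$, $j\sim k$.
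\end{itemize}

\paragraph{Result.}
We show that for every ballot format $\II$ and every scale $H$, the complexity of $\MP(\II,H)$ is as follows.
\begin{center}
\begin{tabular}{cccccc}
\toprule
 & $\ell(H)=0$ & $\ell(H)=1$ & $\ell(H)=2$ & $\ell(H)=3$ & $\ell(H)=4$\\
\midrule
$\ell(\II)=0$ & P & P & P & P & P\\
$\ell(\II)=1$ & P & P & P & P & NP-hard\\
$\ell(\II)=2$ & P & P & P & NP-hard$^*$ & NP-hard\\
$\ell(\II)=3$ & P & P & NP-hard & NP-hard & NP-hard\\
$\ell(\II)=4$ & P & NP-hard & NP-hard & NP-hard & NP-hard\\
\bottomrule
\end{tabular}
\end{center}
Only the starred entry uses joint embedding. The other entries hold for all hereditary classes of complete relations. The classification extends to incomplete ballots if the input class is hereditary and closed under cloning (Corollary~\ref{cor:main}).

The first column is essentially Chen's theorem, and the last row extends the known hardness of aggregating linear orders into $3$-\WO~\cite{Chen,Zwicker}. The main contribution is the rest of the table. For instance, approval ballots are already hard to aggregate into a semiorder with three labels. In contrast, every hereditary class of complete ballots that misses a single linear order can be aggregated efficiently into every fixed tournament or partial order.

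The degrees of our polynomials depend on $\II$ and $H$ and are large. We do not classify outputs with unboundedly many labels, general relations $H$ that are not scales, or the starred entry without joint embedding.

\paragraph{Notation.}
Let $D(i,j)=1$ if $(j,i)\notin H$, and $D(i,j)=0$ otherwise. Put $S=D+D^{\top}$ and note that $\sigma=D-D^\top$. Thus $S(i,j)$ is $0$ for tied, $1$ for strictly ordered, and $2$ for incomparable labels. In a scale with transitive ties, $S$ has a constant value $S(K,K')$ on each pair of tie classes.

Let $N(a,b)$ be the fraction of ballots that omit $(b,a)$, and put $c(a,b)=2N(a,b)-1$. A labeling $x$ has $n\big(\sum_{a,b}N(a,b)-\val(x)\big)$ disagreements, where
\begin{align*}
\val(x)=\textstyle\sum_{(a,b)\in\AAA^2}c(a,b)\,D(x_a,x_b).
\end{align*}
So we want to maximize $\val$. Constant labelings have value $0$. For complete ballots, let $E(a,b)$ be the fraction that tie $a$ and $b$, so $E(a,a)=1$, and let $M(a,b)=N(a,b)-N(b,a)$. Then $M$ is the average sign matrix of the ballots, $c=M-E$, and
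\begin{align}\label{eq:val}
\val(x)=\textstyle\sum_{\{a,b\}}\big(M(a,b)\,\sigma(x_a,x_b)-E(a,b)\,S(x_a,x_b)\big).
\end{align}
We call its two parts the \emph{margin term} and the \emph{tie term}.

The \emph{gradient} of a function $\pi$ is the matrix $\nabla\pi(a,b)=\pi(a)-\pi(b)$. An antisymmetric matrix $B$ is additive if and only if it is a gradient. This holds if and only if the \emph{circulation} $B(a,b)+B(b,d)+B(d,a)$ of every triple is zero. If a sign matrix is a gradient, we may take $\pi$ to be $\{0,1\}$-valued. Hence a complete relation is dichotomous exactly when all its triples have circulation zero.

\paragraph{Method.}
The dichotomy for finite-valued constraint satisfaction~\cite{TZ} assumes that constraints can be placed on freely chosen pairs. This fails on input levels below $4$, where every ballot ties a constant fraction of the pairs in every set. Our main algorithm uses these ties to show that few alternatives are close to changing their label. It combines this with a low-rank approximation in the style of Frieze and Kannan~\cite{FK}. It also borrows from approximation schemes for dense problems~\cite{GG,KS} the idea of fixing the clear-cut variables of an estimated solution. All hardness proofs go through one bipartite problem, for which we adapt a reduction of Alon and Naor~\cite{AN}.

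\section{Construction of Optimal Labelings}

Until Theorem~\ref{thm:easy}, let $\II$ be a hereditary class of complete relations with $\ell(\II)\le3$. Large tournaments contain long linear orders. So there is a constant $\omega$ such that no ballot has more than $\omega$ pairwise untied alternatives. Ramsey's theorem then gives, for every $s$, a constant $r(s)$ such that any $r(s)$ alternatives of a ballot include $s$ pairwise tied ones. Tur\'an's theorem, applied to each ballot, gives
\begin{align}\label{eq:turan}
\textstyle\sum_{a,b\in Z}E(a,b)\ge |Z|^2/\omega\qquad\text{for all }Z\subseteq\AAA.
\end{align}

For a labeling $x$, define the \emph{score} of label $j$ at alternative $a$ by
\begin{align*}
\varphi_a(j)=\textstyle\sum_{b\in\AAA}\big(M(a,b)\,\sigma(j,x_b)-E(a,b)\,S(j,x_b)\big).
\end{align*}

\begin{lemma}\label{lem:gap}
Let $x$ be optimal. Then $x_a$ maximizes $\varphi_a$ for every $a$. For every $t\ge0$, at most $h^2\omega t$ alternatives $a$ have a label $j\not\sim x_a$ with $\varphi_a(x_a)-\varphi_a(j)\le t$.
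\end{lemma}

\begin{proof}
Take a set $Z$ of alternatives with label $i$ and move them all to label $j$. Pairs inside $Z$ contribute nothing before or after the move. In $\sum_{a\in Z}(\varphi_a(j)-\varphi_a(i))$, however, the terms with $b\in Z$ add up to $-S(i,j)\sum_{a,b\in Z}E(a,b)$, because $M$ is antisymmetric. So the value changes by
\begin{align*}
\textstyle\sum_{a\in Z}\big(\varphi_a(j)-\varphi_a(i)\big)+S(i,j)\sum_{a,b\in Z}E(a,b),
\end{align*}
and this is at most $0$. Singletons $Z$ give the first claim. If $i\not\sim j$ and $\varphi_a(i)-\varphi_a(j)\le t$ on $Z$, then \eqref{eq:turan} gives $|Z|^2/\omega\le t|Z|$. Summing over all pairs $(i,j)$ gives the second claim.
\end{proof}

\subsection{Listing stable labelings}

We now show that labelings with this property can be listed. We need some extra generality. Consider a set of at least two and at most $h$ labels, rational numbers $\psi_a(i)$, and rational matrices $w_{ij}\in[-2,2]^{\AAA\times\AAA}$. For a labeling $y$, put
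\begin{align*}
F^y_a(i)=\psi_a(i)+\textstyle\sum_{b\in\AAA}w_{i,y_b}(a,b),\qquad g_a(y)=F^y_a(y_a)-\max_{i\ne y_a}F^y_a(i).
\end{align*}
For a constant $\Gamma\ge1$, call $y$ \emph{$\Gamma$-stable} if $g_a(y)\ge-\Gamma$ for all $a$ and, for every $t\ge0$, at most $\Gamma(t+1)$ alternatives have $g_a(y)\le t$.

We use the following form of weak regularity~\cite{FK}.

\begin{lemma}\label{lem:net}
Fix $\varepsilon>0$. Given a rational matrix $C\in[-2,2]^{z\times z}$, one can compute in polynomial time a list of $O_\varepsilon(1)$ vectors such that every $\xi\in\{0,1\}^z$ has a listed vector $v$ with $\|C\xi-v\|_1\le\varepsilon z^2$.
\end{lemma}

\begin{proof}
Let $0<\delta\le\varepsilon/2$ be a rational constant. We grow a subspace $W$, starting from $\{0\}$. Let $R$ arise from $C$ by projecting each column onto $W^\perp$. Suppose that $\|R^\top R\|_F^2>\delta^4z^4$. By averaging, some nonzero column $u$ of $R$ satisfies
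\begin{align*}
\|R^\top u\|_2^2/\|u\|_2^2\ \ge\ \|R^\top R\|_F^2/\|R\|_F^2\ >\ \delta^4z^2/4.
\end{align*}
Adding $u$ to $W$ lowers $\|R\|_F^2\le4z^2$ by the left-hand side. Hence after at most $16/\delta^4$ steps we have $\|R^\top R\|_F^2\le\delta^4z^4$, and so $R$ has operator norm at most $\delta z$.

Now $C\xi$ is within Euclidean distance $\delta z^{3/2}$ of its projection onto $W$, which has norm at most $2z^{3/2}$. The chosen vectors $u$ form a rational orthogonal basis of $W$. A grid in this basis with $O_\varepsilon(1)$ points comes within $\delta z^{3/2}$ of every such projection. The Cauchy--Schwarz inequality gives the bound in the $1$-norm.
\end{proof}

Put $\theta=1/(8\Gamma)$. Choose constants $\varepsilon>0$ and $z_0$ such that all $z>z_0$ satisfy
\begin{align}\label{eq:const}
\Gamma(\sqrt\varepsilon z+1)+h^2\sqrt\varepsilon z\le\theta z/16\qquad\text{and}\qquad\theta z\ge2\Gamma.
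\end{align}
The following procedure receives a set $Z$ of $z$ free alternatives and fixed labels $y_b$ for all $b\notin Z$. It starts with $Z=\AAA$.
\begin{enumerate}
\item If $z\le z_0$, output all completions and return.
\item Apply Lemma~\ref{lem:net} to each $w_{ij}$, restricted to $Z\times Z$. Branch over all ways to choose one vector $v_{ij}$ from each list.
\item Complete the fixed labels to a tentative labeling $y'$. Each $a\in Z$ takes a label $i$ that maximizes $\psi_a(i)+\sum_{b\notin Z}w_{i,y_b}(a,b)+\sum_jv_{ij}(a)$.
\item Compute $F^{y'}$. Fix $a\in Z$ to label $i$ if $F^{y'}_a(i)>F^{y'}_a(j)+\theta z$ for all $j\ne i$. Recurse if at most $z/2$ alternatives remain free, and abandon the branch otherwise.
\end{enumerate}

\begin{lemma}\label{lem:list}
For fixed $h$ and $\Gamma$, the procedure runs in polynomial time and its output includes every $\Gamma$-stable labeling.
\end{lemma}

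\begin{proof}
The recursion has constant branching and depth $O(\log m)$, which gives the running time. Let $y$ be $\Gamma$-stable, and consider a call with $z>z_0$ whose fixed labels agree with $y$. It suffices to find a branch that recurses with labels that still agree with $y$.

Let $\xi_j$ be the indicator vector of $\{b\in Z:y_b=j\}$, and take the branch in which each $v_{ij}$ approximates $w_{ij}\xi_j$. The errors $e_a=\sum_{i,j}|v_{ij}(a)-(w_{ij}\xi_j)(a)|$ sum to at most $h^2\varepsilon z^2$. If $y'_a\ne y_a$, then $g_a(y)\le e_a$, so $g_a(y)\le\sqrt\varepsilon z$ or $e_a>\sqrt\varepsilon z$. By stability and \eqref{eq:const}, this happens for at most $\theta z/16$ alternatives. Consequently,
\begin{align*}
|F^{y'}_a(i)-F^y_a(i)|\le\theta z/4\qquad\text{for all }a\text{ and }i.
\end{align*}
If $a$ is fixed to $i$, then $i$ beats every other label under $F^y_a$ by more than $\theta z/2\ge\Gamma$. Since $g_a(y)\ge-\Gamma$, we get $y_a=i$. If $a$ stays free, then $g_a(y)\le3\theta z/2$. So at most $\Gamma(3\theta z/2+1)\le2\Gamma\theta z<z/2$ alternatives stay free.
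\end{proof}

\subsection{The algorithms}

On levels $1$ and $2$, we also need that every ballot is close to a gradient.

\begin{lemma}\label{lem:near}
If $\ell(\II)\in\{1,2\}$, there is a constant $\Delta$ with the following property. For each $R\in\II$, one can compute in polynomial time a function $\pi\colon\AAA\to\{-1,0,1\}$ such that every row of $\sigma_R-\nabla\pi$ has at most $\Delta$ nonzero entries.
\end{lemma}

\begin{proof}
There are finitely many relations on three alternatives. So for some $s$, no member of $\II$ contains a non-dichotomous triple in which two alternatives have been replaced by $s$ clones each.

If $m<r(5s)$, take $\pi=0$. Otherwise find a set $T$ of $5s$ pairwise tied alternatives, and let $\pi(a)$ be a most frequent value of $\sigma_R(a,\cdot)$ on $T$. No two values can each occur $s$ times, since with $a$ they would form a forbidden cloned triple. Hence $\sigma_R(a,\cdot)$ equals $\pi(a)$ on all but at most $2(s-1)$ elements of $T$.

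Suppose that row $a$ has more than $\Delta=5s+3^{5s+1}r(5s)$ nonzero entries. By the pigeonhole principle and the choice of $r$, their columns include a set $B$ of $s$ pairwise tied alternatives outside $T$ that all relate in the same way to $T\cup\{a\}$. Fix $b\in B$. At least $s$ elements $d\in T\setminus\{a\}$ satisfy both $\sigma_R(a,d)=\pi(a)$ and $\sigma_R(b,d)=\pi(b)$. Together with $a$ and $B$, they form a cloned triple with circulation $\sigma_R(a,b)+\pi(b)-\pi(a)\ne0$. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:easy}
Let $\II$ be a hereditary class of complete relations and let $H$ be a scale. If $\ell(\II)+\ell(H)\le4$, then $\MP(\II,H)$ can be solved in deterministic polynomial time.
\end{theorem}

\begin{proof}
Let $x$ be an optimal labeling. We distinguish four cases.

\medskip\noindent\textbf{Case 1: $\ell(H)=0$.}
If $\sigma=0$, then by \eqref{eq:val} a constant labeling is optimal. Otherwise $\sigma=\nabla\pi$ with $\pi\colon V\to\{0,1\}$, and there are labels $u\succ v$. Replace every label with $\pi=1$ by $u$ and every other label by $v$. This preserves all $\sigma(x_a,x_b)$ and increases no $S(x_a,x_b)$. So it suffices to find a best dichotomous output, which Chen's algorithm~\cite{Chen} does.

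\medskip\noindent\textbf{Case 2: $\ell(H)=1$ and $\ell(\II)\le3$.}
Tied labels are interchangeable, so we may assume that no two distinct labels are tied. Put $\psi=0$ and $w_{ij}=\sigma(i,j)M-S(i,j)E$. The entries lie in $[-2,2]$ because $|M|+E\le1$. Then $F^x=\varphi$, so $x$ is $h^2\omega$-stable by Lemma~\ref{lem:gap}. We return the best labeling listed by Lemma~\ref{lem:list}.

\medskip\noindent\textbf{Case 3: $\ell(\II)\in\{1,2\}$ and $\ell(H)\in\{2,3\}$.}
Let $y_a$ be the tie class of $x_a$. We first compute a list that contains $y$.

Let $p$ be the average over all ballots of the functions from Lemma~\ref{lem:near}. Every row of $M-\nabla p$ has $1$-norm at most $3\Delta$. For each label $l$, guess the number $m_l$ of alternatives with $x_a=l$ and the sum $P_l$ of their values $p(a)$. As $nP_l$ is an integer in $[-nm,nm]$, there are polynomially many guesses. For tie classes $K,K'$, put
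\begin{align*}
\psi_a(K)=\max_{j\in K}\textstyle\sum_{l\in V}\big(p(a)m_l-P_l\big)\sigma(j,l),\qquad w_{KK'}=-S(K,K')E.
\end{align*}
For the correct guess, $F^y_a(K)$ is within $3\Delta$ of $\max_{j\in K}\varphi_a(j)$. Hence $g_a(y)$ is within $6\Delta$ of $\varphi_a(x_a)-\max_{j\not\sim x_a}\varphi_a(j)$. By Lemma~\ref{lem:gap}, $y$ is $6\Delta h^2\omega$-stable, so Lemma~\ref{lem:list} lists it.

It remains to optimize the labels for each listed assignment of tie classes. The tie term is then fixed.
\begin{itemize}
\item If $\ell(H)=2$, then $\sigma$ is additive on each pair of tie classes. So the margin term is a sum of functions of one label each, and we maximize them separately.
\item If $\ell(H)=3$, then $\ell(\II)=1$. Either $m$ is bounded and we try all labelings, or all ballots are dichotomous. In the latter case, redefine $p(a)$ as the fraction of ballots with $a$ in the upper class, and define $P_l$ accordingly. Then $M=\nabla p$, and the margin term equals $\sum_{j,l}\sigma(j,l)P_jm_l$. Dynamic programming over the alternatives finds all attainable vectors $(m_l,P_l)_{l\in V}$, each with a labeling that attains it.
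\end{itemize}

\noindent\textbf{Case 4: $\ell(\II)=0$.}
For some $s$, the dichotomous relation with two classes of size $s$ is not in $\II$. So no ballot has two sets $X,Y$ of size $r(s)$ with $a\succ b$ for all $(a,b)\in X\times Y$. By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST}, there is a constant $s_0$ such that, for disjoint sets $X,Y$ of size at least $s_0$, each ballot has $a\succ b$ for at most a quarter of $X\times Y$. For such sets,
\begin{align}\label{eq:sparse}
\textstyle\sum_{a\in X,\,b\in Y}c(a,b)\le-|X||Y|/2.
\end{align}
Put $s_{q+1}=5h^2s_q$, and call the sets $x^{-1}(i)$ \emph{groups}. For some $q\le h$, no group has its size in $[s_q,s_{q+1})$. This divides the groups into small and large ones. Call a large group \emph{bad} if its label is not tied with that of some other large group.

Suppose that bad groups exist, and let $B$ be a largest one. Give all bad groups the label of $B$. By \eqref{eq:sparse}, the contribution of the pairs between large groups rises from at most $-|B|s_{q+1}/2$ to $0$. At most $2h^2|B|s_q$ ordered pairs join a bad group and a small group, and each loses at most $1$. So the value increases, a contradiction.

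Hence all but at most $hs_h$ alternatives use labels from a pairwise tied set. We try all choices of the exceptional alternatives, their labels, and this set. Pairs of the remaining alternatives contribute nothing, so each of them chooses its best label separately.
\end{proof}

\section{Construction of Hard Profiles}

\subsection{A bipartite problem}

Let $\BB$ be a fixed finite family of integer matrices. A \emph{pattern} on $X\times Y$ is a matrix $T(a,b)=B(x_a,y_b)$, where $B\in\BB$, the map $x$ sends $X$ to rows of $B$, and the map $y$ sends $Y$ to columns of $B$. The problem $\PAT(\BB)$ receives an integer matrix $\gamma$ on $X\times Y$, written in unary. It asks for the maximum of $\langle\gamma,T\rangle=\sum_{a,b}\gamma(a,b)T(a,b)$ over all patterns $T$.

\begin{lemma}\label{lem:pattern}
If some matrix in $\BB$ is not additive, then $\PAT(\BB)$ is NP-hard.
\end{lemma}

\begin{proof}
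Call a pattern \emph{extreme} if it is a vertex of the convex hull of all patterns with the same index sets. Additive matrices form a linear space, so some extreme pattern is not additive. Among all such patterns, choose $T_0$ to maximize the number of distinct rows plus the number of distinct columns. This number is bounded because $\BB$ is finite. Let $X_0\times Y_0$ be the index set of $T_0$, and fix integer weights $\gamma_0$ for which $T_0$ is the unique best pattern.

Let $T$ be an extreme pattern on larger index sets that extends $T_0$. It is not additive, so it has no more distinct rows or columns than $T_0$. Hence each of its rows equals a row indexed by $X_0$, and likewise for columns. That is, $T(a,b)=T_0(x_a,y_b)$ for maps $x,y$ that are the identity on $X_0,Y_0$. We call such a matrix a \emph{duplication} of $T_0$. Every duplication is a pattern.

Consider the convex hull of the rows of $T_0$ and that of its columns. The edge directions of a polytope span all differences of its points. As $T_0$ is not additive, there are therefore an edge of the first polytope with end rows $i,j$ and an edge of the second with end columns $k,l$ such that
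\begin{align*}
\tau=T_0(i,k)-T_0(i,l)-T_0(j,k)+T_0(j,l)\ne0.
\end{align*}

We reduce from \textsc{Max-Cut}. Given a graph, add one new row for each vertex, and two new columns $b,b'$ for each edge $\{a,a'\}$. Define two more weight matrices, whose unspecified entries are zero.
\begin{itemize}
\item Between each new row and $Y_0$, let $\gamma_1$ be a fixed integer functional that is maximized exactly on the chosen edge of the row polytope. Do the same between $X_0$ and each new column.
\item As in~\cite{AN}, for each edge put $\gamma_2(a,b)=\gamma_2(a',b')=1$ and $\gamma_2(a,b')=\gamma_2(a',b)=-1$.
\end{itemize}
Let $\gamma=L^2\gamma_0+L\gamma_1+\gamma_2$, where $L$ is polynomially bounded and so large that the three parts are maximized lexicographically. Some optimal pattern is extreme. It extends $T_0$, so it is a duplication. By the choice of $\gamma_1$, its new rows and columns lie on the chosen edges. The objective is linear in each new row and in each new column, so we may move them to endpoints one at a time.

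Encode the endpoints by signs $\xi_a,\eta_b\in\{\pm1\}$. An edge of the graph then contributes $\frac\tau4(\xi_a-\xi_{a'})(\eta_b-\eta_{b'})$ to $\langle\gamma_2,T\rangle$. The best choice of $\eta_b,\eta_{b'}$ yields $|\tau|$ if $\xi_a\ne\xi_{a'}$, and $0$ otherwise. So the optimum is a known number plus $|\tau|$ times the size of a maximum cut.
\end{proof}

\subsection{The reductions}

We form rational convex combinations of profiles by repeating ballots. All common denominators below are polynomially bounded. We write $X\succ Y$ for the dichotomous ballot with upper class $X$ and lower class $Y$. The matrix $U_{ab}$ has entry $1$ at $(a,b)$, entry $-1$ at $(b,a)$, and zeros elsewhere. The standard construction of pairwise independent bits lets us adjust the ties.

\begin{lemma}\label{lem:noise}
Let $e$ be a symmetric rational matrix with entries of absolute value at most $1/m^2$. There is a profile of dichotomous ballots with $M=0$ and $E(a,b)=\frac12+e(a,b)$ for all $a\ne b$. It can be built in time polynomial in $m$ and the common denominator of $e$.
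\end{lemma}

\begin{proof}
Give the alternatives distinct nonzero vectors $v_a\in\mathbb F_2^d$, where $m<2^d\le2m$. For each $z\in\mathbb F_2^d$, take the ballot with upper class $\{a:\langle z,v_a\rangle=1\}$. This profile has $M=0$, and $E=\frac12$ on all pairs of distinct alternatives.

Now modify it by always placing $b$ in the class of $a$, or always in the other class. This changes $E(a,b)$ to $1$ or to $0$, and it changes neither $M$ nor $E$ on any other pair. For each pair $\{a,b\}$, give the appropriate modified profile weight $2|e(a,b)|$. Give the remaining weight to the original profile.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $\II$ be a hereditary class of complete relations and let $H$ be a scale with $\ell(\II)+\ell(H)\ge5$. If $(\ell(\II),\ell(H))=(2,3)$, assume also that $\II$ has the joint embedding property. Then $\MP(\II,H)$ is NP-hard.
\end{theorem}

\begin{proof}
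In each of four cases, we reduce from $\PAT(\BB)$ for a family $\BB$ that depends only on $H$. Let $\gamma\ne0$ be an instance on $X\times Y$, with $X$ and $Y$ disjoint, and let $\|\gamma\|$ be the sum of the absolute values of its entries. Write $\hat\gamma=\sum_{a\in X,b\in Y}\gamma(a,b)U_{ab}$. For a labeling $x$, write
\begin{align*}
G(x)=\textstyle\sum_{a\in X,\,b\in Y}\gamma(a,b)\,\sigma(x_a,x_b).
\end{align*}
Recall that a labeling of negative value is never optimal.

\medskip\noindent\textbf{Case 1: $\ell(\II)=4$ and $\ell(H)\ge1$.}
We use McGarvey's construction~\cite{McGarvey} on $X\cup Y$. The sign matrices of the linear orders $a\succ b\succ d_1\succ\dots\succ d_{m-2}$ and $d_{m-2}\succ\dots\succ d_1\succ a\succ b$ sum to $2U_{ab}$. So we can make $M$ a positive multiple of $\hat\gamma$ without tying distinct alternatives. Then $\val$ is a positive multiple of $G$. This is $\PAT(\{\sigma\})$, and $\sigma$ is not additive.

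\medskip\noindent\textbf{Case 2: $\ell(\II)\in\{1,2,3\}$ and $\ell(H)=4$.}
There are labels $i\sim j\sim k$ with $i\not\sim k$. Since $H$ is a scale, $i$ and $k$ are comparable, say $i\succ k$.

Let $\AAA=X\cup Y$ and $\varepsilon=1/(m^2\|\gamma\|)$. Apply Lemma~\ref{lem:noise} with $e=-\varepsilon\gamma$ between $X$ and $Y$, and $e=0$ elsewhere. Give this profile weight $\frac23$ and the ballot $X\succ Y$ weight $\frac13$. Then $3c=2\varepsilon\gamma$ on $X\times Y$, and $3c\le-1$ on all other ordered pairs. As $2\varepsilon\|\gamma\|<1$, an optimal labeling has $D(x_a,x_b)=0$ outside $X\times Y$.

Let $\BB$ consist of the submatrices of $D$ on those sets $I\times J$ for which $D$ vanishes on $I\times I$, $J\times J$, and $J\times I$. The optimal value is $2\varepsilon/3$ times the optimum of $\PAT(\BB)$. The choice $I=\{i,j\}$, $J=\{j,k\}$ gives a $2\times2$ matrix with exactly one nonzero entry, which is not additive.

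\medskip\noindent\textbf{Case 3: $\ell(\II)=3$ and $\ell(H)\in\{2,3\}$.}
Some tied labels $i,j$ relate differently to some label $k$. Since $S$ depends only on tie classes, we may assume $i\succ k$ and $k\succ j$. We first build a profile on the $m$ alternatives $\{o\}\cup X\cup Y$, where $o$ is new. We then clone $o$ and the members of $X$.

\emph{Margins.} Let $t,u,v$ be as in the definition of input level $3$, with circulation $\kappa\ne0$. Place some $b\in Y$ at $t$, a set $W$ at clones of $u$, and all other alternatives at clones of $v$. Let $\pi$ give the sign of each position against $v$. The sign matrix of this ballot is $\nabla\pi+\kappa\sum_{d\in W}U_{bd}$.

For $a\in X$, the choice $W=\{a\}$ yields $\kappa U_{ba}$ plus a gradient. Taking for $W$ all alternatives except $a$ and $b$ yields $-\kappa U_{ba}$ plus a gradient. Both gradients come from bounded integer functions, so a constant number of dichotomous ballots cancels them. We thus obtain a profile $Q$ of polynomial size with $M_Q=\rho\hat\gamma$ for some $\rho>0$.

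\emph{Ties.} Put $\lambda=1/(2m^2)$, $\varepsilon=\lambda\rho$, and $\eta=\lambda/2$. Since $|M_Q|\le1$, we have $\varepsilon\|\gamma\|<1$. Combine $Q$, at weight $\lambda$, with a profile from Lemma~\ref{lem:noise} to obtain a profile $Q'$ with
\begin{align*}
M_{Q'}=\varepsilon\hat\gamma,\qquad E_{Q'}(o,b)=\tfrac12-\eta\ \text{ for }b\in Y,\qquad E_{Q'}=\tfrac12\ \text{ on all other distinct pairs.}
\end{align*}
This is possible because the required entries of $e$ have absolute value at most $(\eta+\lambda/2)/(1-\lambda)\le1/m^2$.

\emph{The profile.} Give $Q'$ weight $\frac25$. Give weight $\frac15$ to each of the ballots $\{o\}\cup X\succ Y$, $\;Y\succ\{o\}\cup X$, and $\{o\}\succ X\cup Y$. For distinct $a,a'\in X$ and distinct $b,b'\in Y$, the values of $\frac52c$ are as follows.
\begin{center}
\begin{tabular}{cccccccc}
\toprule
$(o,a)$ & $(a,o)$ & $(o,b)$ & $(b,o)$ & $(a,b)$ & $(b,a)$ & $(a,a')$ & $(b,b')$\\
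\midrule
$-1$ & $-2$ & $\eta$ & $\eta-1$ & $\varepsilon\gamma(a,b)-1$ & $-\varepsilon\gamma(a,b)-1$ & $-2$ & $-2$\\
\bottomrule
\end{tabular}
\end{center}
Replace each $a\in X$ by $L=\lceil2|Y|^2/\varepsilon\rceil$ clones, and replace $o$ by $L'=L|X|/\eta$ clones. Only members of $Y$ were placed at $t$, so all ballots lie in $\II$.

\emph{Correctness.} Some optimal labeling gives all clones of an alternative the same label. Indeed, choose one clone of each alternative independently and uniformly, and copy its label to the other clones. This preserves the expected contribution of all pairs that stem from different alternatives. Pairs of clones have $c=-1$, so their contribution does not decrease. For such labelings, the table gives
\begin{align*}
\tfrac52\val(x)=L\varepsilon\,G(x)-L\textstyle\sum_{a\in X,\,b\in Y}\big(S(x_a,x_b)-D(x_o,x_b)\big)-C_o-C_X-C_Y.
\end{align*}
Here $C_o\ge0$ comes from the pairs $(o,a)$, $(a,o)$, and $(b,o)$, and $C_X,C_Y\ge0$ come from the pairs inside $X$ and inside $Y$.

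If $C_o>0$, then $C_o\ge L'/2>L(|X||Y|+1)$, and the value is negative. So in an optimal labeling, all $x_a$ are tied with $x_o$, and $D(x_b,x_o)=0$ for all $b\in Y$. Every labeling with these two properties has $C_o=C_X=0$ and $S(x_a,x_b)=S(x_o,x_b)=D(x_o,x_b)$. For these labelings,
\begin{align*}
\tfrac52\val(x)=L\varepsilon\,G(x)-C_Y,\qquad\text{where }0\le C_Y<2|Y|^2\le L\varepsilon.
\end{align*}
For each label $l$, let $\BB$ contain the submatrix of $\sigma$ with rows $\{l':l'\sim l\}$ and columns $\{l':D(l',l)=0\}$. The optimum of $\PAT(\BB)$ is at least an integer $q$ if and only if some labeling has $\frac52\val>L\varepsilon(q-1)$. For $l=i$, the rows $i,j$ and the columns $i,k$ give $\left(\begin{smallmatrix}0&1\\0&-1\end{smallmatrix}\right)$, which is not additive.

\medskip\noindent\textbf{Case 4: $\ell(\II)=2$ and $\ell(H)=3$.}
Jointly embed a non-dichotomous triple with ever larger dichotomous relations that have two classes of equal size. By the pigeonhole principle and heredity, there is a relation on $\{t_1,t_2,t_3,u,v\}$ such that $u\succ v$, the triple $(t_1,t_2,t_3)$ has circulation $\kappa>0$, and cloning $u$ and $v$ never leaves $\II$. Since $\ell(\II)\ne3$, each triple $\{t_i,u,v\}$ is dichotomous. So, if $\pi$ again gives the sign against $v$, the sign matrix agrees with $\nabla\pi$ except inside $\{t_1,t_2,t_3\}$.

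Put $q=\|\gamma\|+|X||Y|$. Add two sets $X_0,Y_0$ of $L\ge q$ new alternatives each, and let $X'=X\cup X_0$ and $Y'=Y\cup Y_0$. Then $m=O(L)$. Call a ballot \emph{separating} if it ties at most $3m$ pairs of $X'\times Y'$. Sums of sign matrices of separating ballots from $\II$ produce the following matrices.
\begin{itemize}
\item The ballots $X'\succ Y'$ and $Y'\succ X'$ give $\pm\nabla1_{X'}$. Taking both, and moving $a$ to the other class in one of them, gives $\pm\nabla1_{\{a\}}$.
\item Place three alternatives $a,b,d$ at $t_1,t_2,t_3$, the rest of $X'$ at $u$, and the rest of $Y'$ at $v$. Summing over the three cyclic shifts of $(a,b,d)$ gives $\kappa(U_{ab}+U_{bd}+U_{da})$ plus a gradient. A constant number of the ballots above cancels this gradient.
\item Since $\sum_{d\ne a,b}(U_{ab}+U_{bd}+U_{da})+\nabla(1_{\{a\}}-1_{\{b\}})=mU_{ab}$, we obtain $\kappa mU_{ab}$ from $O(m)$ separating ballots.
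\end{itemize}
Use these ballots to produce $\kappa m\sum_{a\in X,b\in Y}(\gamma(a,b)+1)U_{ab}$. Add $\kappa m$ copies of the ballot $X_0\cup Y\succ X\cup Y_0$. The sign matrices now sum to $\kappa m$ on $X_0\times Y_0$, to $\kappa m\gamma$ on $X\times Y$, and to $0$ on the rest of $X'\times Y'$. The total number of ties in $X'\times Y'$ is $\kappa mC$ for some $C=O(qL)$. Choose $L$ to be a constant multiple of $q$ with $L^2>C+2\|\gamma\|$.

Finally, add equally many copies of $X'\succ Y'$ and $Y'\succ X'$. They change neither the sum of the sign matrices nor the number of ties in $X'\times Y'$. With polynomially many copies, every labeling that leaves a pair inside $X'$ or inside $Y'$ untied has negative value. So an optimal labeling maps $X'$ into one tie class $K$ and $Y'$ into one tie class $K'$. For such labelings,
\begin{align*}
\tfrac{n}{\kappa m}\val(x)=\textstyle\sum_{a\in X_0,\,b\in Y_0}\sigma(x_a,x_b)+G(x)-C\cdot S(K,K').
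\end{align*}
If $\sigma$ has no entry $1$ on $K\times K'$, this is at most $\|\gamma\|$. Otherwise $S(K,K')=1$, and the best labels on $X_0\cup Y_0$ give $L^2-C+G(x)>\|\gamma\|$.

Let $\BB$ consist of the submatrices of $\sigma$ on pairs of tie classes that contain an entry $1$. The maximum of $\frac{n}{\kappa m}\val$ is then $L^2-C$ plus the optimum of $\PAT(\BB)$. Since $\ell(H)=3$, the matrix $\sigma$ is not additive on some $K\times K'$. This submatrix is not constant, so $S(K,K')=1$ and it contains both $1$ and $-1$. Hence it belongs to $\BB$.
\end{proof}

The same tools handle incomplete ballots, here for an arbitrary finite $H$.

\begin{theorem}\label{thm:eq}
If $H$ has two labels that are not tied, then $\MP(\DEQ,H)$ is NP-hard.
\end{theorem}

\begin{proof}
Take the profile from Lemma~\ref{lem:noise} with the matrix $e$ of Case~2 above, and read each ballot as an unordered partition. Then $N=\frac12-e$, and so $c=-2e$, on distinct pairs. Hence $\val(x)=2\varepsilon\sum_{a\in X,b\in Y}\gamma(a,b)S(x_a,x_b)$, which is $\PAT(\{S\})$. The matrix $S$ is symmetric, is nonzero, and has zero diagonal, so it is not additive.
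\end{proof}

\begin{corollary}\label{cor:main}
Let $H$ be a scale. Let $\II$ be a ballot format, or a hereditary class of reflexive relations that is closed under cloning. Then $\MP(\II,H)$ is polynomial-time solvable or NP-hard.
\end{corollary}

\begin{proof}
For ballot formats, apply Theorems~\ref{thm:easy} and~\ref{thm:hard}. They also cover every hereditary class of complete relations that is closed under cloning, because such a class never has level $2$. In the remaining case, $\II$ contains an incomparable pair, and hence all of \DEQ. The problem is then trivial if all labels are tied, and NP-hard by Theorem~\ref{thm:eq} otherwise.
\end{proof}

\end{document}
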